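\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\C{\mathcal C}
\def\BigC{\mathscr C}
\def\K{\mathscr K}
\def\L{\mathscr L}
\def\eps{\varepsilon}
\def\step#1#2{\par\smallskip\noindent{\underline{\it Step~#1.}}\emph{ #2}\par\noindent}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{main}{Theorem}
\renewcommand{\themain}{\Alph{main}}

\begin{document}

\title[The effect of a small mass in relativistic transport]{On the effect of a small mass in the transport problem with relativistic cost functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much a relativistic optimal transport can change when a mass $m$ of the data is displaced. The source is only assumed to have bounded density and support, and the time may be critical. The change in the optimal map is uniformly small if and only if the set of allowed velocities is strictly convex. For a class of costs containing the relativistic heat cost, the map changes by at most $Cm^{1/(d+1)}$ in $L^1$ and $Cm^{1/(d+2)}$ in $L^2$, and the total cost is $\frac1{d+1}$-H\"older continuous up to the critical time. All these exponents are sharp.
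\end{abstract}

\maketitle

\section{Introduction}

This paper deals with a stability question for mass transport under a speed limit. Given probability measures $\mu,\nu$ on $\R^d$, $d\geq2$, let $\Pi(\mu,\nu)$ be the set of measures on $\R^d\times\R^d$ having them as marginals. One looks for a plan $\gamma\in\Pi(\mu,\nu)$ minimizing the integral of a cost function, see~\cite{Vi}. The costs considered here are modelled on Brenier's \emph{relativistic heat cost}~\cite{Br,MP}, which corresponds to
\begin{equation}\label{heat}
h(v)=1-\sqrt{1-|v|^2}\quad\hbox{if }|v|\leq1\,,\qquad h(v)=+\infty\quad\hbox{if }|v|>1\,.
\end{equation}
More generally, following~\cite{BP,LPZ}, let $\BigC\subset\R^d$ be a compact convex neighborhood of the origin. An l.s.c. function $h:\R^d\to[0,+\infty]$ is a \emph{relativistic cost} if $h(0)=0$, $h$ is bounded and strictly convex on $\BigC$, and $h=+\infty$ elsewhere. For a time $t>0$ one sets
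\[
c_t(x,y)=h\Big(\frac{y-x}t\Big)\,,\qquad \C(t)=\C(\mu,\nu;t)=\min_{\gamma\in\Pi(\mu,\nu)}\int c_t\,d\gamma\,.
\]
If $\mu\neq\nu$ have compact support, there is a \emph{critical time} $T>0$ such that $\C(t)$ is finite exactly for $t\geq T$, see~\cite{BP}. Extending a result of Bertrand, Pratelli and Puel~\cite{BPP}, Louet, Pratelli and Zeisler proved the following.

\begin{theorem}[\cite{LPZ}]\label{old}
If $h$ is a relativistic cost and $\mu$ is absolutely continuous with respect to the Lebesgue measure $\L$, then $\C$ is continuous on $[T,+\infty)$.
\end{theorem}

Their proof shortens the longest trips, which leaves a small mass $\eps$ unmatched. This mass cannot simply be sent where it is missing, because of the speed limit. It is accommodated by the Chain Lemma of~\cite{BPP}: it takes the place of some other mass, which takes the place of a third one, and so on, until a mass $N\eps$ has been rerouted. The number $N$ depends on the data and is not estimated. Moreover, the chain is built from a plan of finite cost for an earlier time, which does not exist when $t=T$.

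It is then natural to ask how much damage such a chain can do. \emph{Can a tiny mass force all the rest to change destination? If not, how large can its effect be?} The aim of this paper is to answer both questions.

We normalize the time to be $1$. Given $K,R>0$, a pair of probability measures $(\mu,\nu)$ is \emph{admissible} if
\[
\mu\leq K\L\,,\qquad \operatorname{spt}\mu\subset\overline B_R\,,\qquad \C(\mu,\nu;1)<+\infty\,.
\]
For two admissible pairs $(\mu,\nu)$ and $(\mu',\nu')$ we always write
\[
m=\|\mu-\mu'\|+\|\nu-\nu'\|\,,\qquad\lambda=\mu\wedge\mu'\,,
\]
where $\|\cdot\|$ is the total variation norm. The answer to the first question depends only on the shape of $\BigC$.

\begin{main}\label{A}
Let $h$ be a relativistic cost.
\begin{itemize}
\item[(i)] If $\BigC$ is strictly convex, the optimal plans of two admissible pairs are unique and induced by maps $\tau,\tau'$, and for every $r>0$
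\[
\lambda\big(\{|\tau-\tau'|\geq r\}\big)\leq C(h,K,R,r)\,m^{1/d}\,.
\]
\item[(ii)] If $\BigC$ is not strictly convex, there are $K,R,r>0$ and admissible pairs, with $\mu=\mu'$ and $m$ arbitrarily small, whose optimal plans are unique and induced by maps with $|\tau-\tau'|\geq r$ $\mu$-a.e., and whose total costs differ by at least $r$.
\end{itemize}
\end{main}

For the second question, we call $h$ \emph{round} if its graph is the lower boundary of a convex body $\K\subset\R^{d+1}$ of class ${\rm C}^2$ with positive Gauss curvature, that is, $h(v)=\min\{\zeta:(v,\zeta)\in\K\}$. For the heat cost, $\K$ is a ball. Our main result is the following.

\begin{main}\label{B}
Let $h$ be round. There is $C=C(h,K,R)$ such that, for any two admissible pairs:
\begin{itemize}
\item[(i)] for every $r>0$,
\begin{equation}\label{main}
\lambda\big(\{|\tau-\tau'|\geq r\}\big)\leq C\Big(\frac m{r^{d+1}}\Big)^{\frac2{d+2}}\,,
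\end{equation}
and in particular $\|\tau-\tau'\|_{L^1(\lambda)}\leq Cm^{\frac1{d+1}}$ and $\|\tau-\tau'\|_{L^2(\lambda)}\leq Cm^{\frac1{d+2}}$;
\item[(ii)] $|\C(\mu,\nu;1)-\C(\mu',\nu';1)|\leq Cm^{\frac1{d+1}}$;
\item[(iii)] $|\C(\mu,\nu;t)-\C(\mu,\nu;s)|\leq C|t-s|^{\frac1{d+1}}$ for all $s,t\geq1$.
\end{itemize}
\end{main}

Since one can rescale to $T=1$, for round costs and bounded densities part~(iii) improves Theorem~\ref{old} to H\"older continuity on the closed half-line $[T,+\infty)$. All three estimates are optimal, and~\eqref{main} is so in $m$ and $r$ simultaneously.

\begin{main}\label{S}
Let $h$ be the heat cost~\eqref{heat}.
\begin{itemize}
\item[(i)] Let $\mu$ be uniform on $[0,a]^d$, with $a\leq1/(5d)$. There are $r_0,c_0>0$ such that, whenever $0<r\leq r_0$ and $0<m\leq c_0r^{d+1}$, there are admissible pairs $(\mu,\nu)$, $(\mu,\nu')$ with $\|\nu-\nu'\|=m$ and
\[
\mu\big(\{|\tau-\tau'|\geq r\}\big)\geq c_0\Big(\frac m{r^{d+1}}\Big)^{\frac2{d+2}}\,.
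\]
For every small $m$ there are also such pairs whose costs differ by at least $c_0m^{\frac1{d+1}}$.
\item[(ii)] If $\omega(\delta)=o(\delta^{\frac1{d+1}})$ as $\delta\searrow0$, there is an admissible pair with $T=1$ such that $\C(1)-\C(1+\delta_k)>\omega(\delta_k)$ along a sequence $\delta_k\searrow0$.
\end{itemize}
\end{main}

Let us compare these results with the literature. Existence and uniqueness of optimal maps under convex constraints go back to~\cite{MP,JS,BP}; in Theorem~\ref{A} they are just the case $m=0$. Quantitative stability has been studied mostly for the quadratic cost and in Wasserstein distances, see~\cite{DM} and the recent papers~\cite{Fo,OA,WW1,WW2}. The exponents obtained there for the maps do not depend on the dimension. Theorem~\ref{S} shows that this is impossible under a speed limit, even for the uniform measure on a cube and for the stronger distance $\|\cdot\|$. General costs are treated in~\cite{GMT}, assuming that one Kantorovich potential is strongly $c$-concave. In our setting potentials may not exist at all, as shown by Kell and Suhr~\cite[Section~3.1]{KS}. We know of no earlier rate for relativistic costs which holds up to the critical time.

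Our starting point, Lemma~\ref{cross}, holds for any l.s.c. cost: two optimal plans whose marginals are close violate monotonicity with respect to each other only rarely. Its proof compares masses on the level sets of a difference of potentials, an idea which comes from Aleksandrov's uniqueness argument, see~\cite{Mc}. The use of cones in Theorem~\ref{A} is in the spirit of~\cite{CDJ,JS}. Lemma~\ref{pack} is a relative of the cap counting used to approximate convex bodies~\cite{Du}, and the thin boxes in Theorem~\ref{S} are variants of Knapp's boxes from harmonic analysis.

Section~\ref{prel} contains the notation and three lemmas. Theorems~\ref{A}, \ref{B} and~\ref{S} are proved in Sections~\ref{secA}, \ref{secB} and~\ref{secS}.

\section{Notation and preliminary lemmas}\label{prel}

We write $c=c_1$, $\|h\|=\sup_\BigC h$, and $|E|$ for the volume of a set. The projection $\R^{d+1}\to\R^d$ which forgets the last coordinate is denoted by $p$. Constants $C$ may change from line to line.

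We use two standard facts, valid for every l.s.c. cost $c$ with values in $[0,+\infty]$. First, the minimal cost is the supremum of $\int\psi\,d\nu-\int\phi\,d\mu$ over bounded continuous functions with $\psi(y)-\phi(x)\leq c(x,y)$, see~\cite[Theorem~1.3]{Vi}. Second, an optimal plan of finite cost is concentrated on a $c$-cyclically monotone Borel set, see~\cite[Theorem~3.2]{AP}. In particular, no two elements of that set cross, in the following sense.

\begin{definition}
Two pairs $e=(x,y)$ and $e'=(x',y')$ of finite cost \emph{cross} if
\[
\Delta(e,e'):=c(x,y)+c(x',y')-c(x,y')-c(x',y)>0\,.
\]
\end{definition}

\begin{lemma}[Crossing Lemma]\label{cross}
Let $\gamma\in\Pi(\mu,\nu)$ and $\gamma'\in\Pi(\mu',\nu')$ be optimal plans of finite cost for an l.s.c. cost $c\geq0$, and let $m=\|\mu-\mu'\|+\|\nu-\nu'\|$. For all positive measures $\gamma_0\leq\gamma$ and $\gamma_0'\leq\gamma'$,
\[
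\gamma_0\otimes\gamma_0'\big(\{\Delta>0\}\big)\leq m\big(\|\gamma_0\|+\|\gamma_0'\|\big)\,.
\]
\end{lemma}
\begin{proof}
Fix $\eta,\theta>0$. By duality there are bounded continuous $\phi,\psi,\phi',\psi'$ such that
\[
G(x,y)=c(x,y)+\phi(x)-\psi(y)\,,\qquad G'(x,y)=c(x,y)+\phi'(x)-\psi'(y)
\]
are nonnegative, with $\int G\,d\gamma\leq\eta$ and $\int G'd\gamma'\leq\eta$. Let $a=\phi-\phi'$ and $b=\psi-\psi'$, so that $G-G'=a(x)-b(y)$ where $c$ is finite. Define the possibly empty intervals $I(x,y)=[a(x),b(y))$ and $I'(x,y)=[b(y),a(x))$. For every $s\in\R$,
\[
\gamma(s\in I)-\gamma(s\in I')=\nu(b>s)-\mu(a>s)\,,\qquad
\gamma'(s\in I')-\gamma'(s\in I)=\mu'(a>s)-\nu'(b>s)\,.
\]
The two right-hand sides add up to at most $m$. Since $|I'|\leq G$ and $|I|\leq G'$, each of $\gamma(s\in I')$ and $\gamma'(s\in I)$ has integral in $s$ at most $\eta$. Averaging over an interval $J$ of length $\theta$, we get
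\begin{equation}\label{flux}
\gamma(I\supset J)+\gamma'(I'\supset J)\leq m+2\eta/\theta\,.
\end{equation}

Now let $e=(x,y)$ and $e'=(x',y')$ have finite cost. In $\Delta(e,e')$, express $c(x,y)$ through $G$ and $c(x',y')$ through $G'$. Each of $c(x,y')$ and $c(x',y)$ can be bounded from below by using either $G\geq0$ or $G'\geq0$. The four choices give
\[
\Delta(e,e')-G(e)-G'(e')\leq\min\{b(y),a(x')\}-\max\{a(x),b(y')\}\,.
\]
Hence, if $\Delta(e,e')\geq2\theta$ and $G(e)+G'(e')\leq\theta$, then either $I'(e')\supset[a(x),a(x)+\theta)$ or $I(e)\supset[b(y'),b(y')+\theta)$. By~\eqref{flux}, Fubini's theorem and Markov's inequality,
\[
\gamma_0\otimes\gamma_0'\big(\{\Delta\geq2\theta\}\big)\leq(m+2\eta/\theta)\big(\|\gamma_0\|+\|\gamma_0'\|\big)+2\eta/\theta\,.
\]
Let first $\eta\to0$, and then $\theta\to0$.
\end{proof}

The other two lemmas are elementary geometry. They are responsible for the exponents $2/(d+2)$ and $d+1$ in~\eqref{main}, respectively.

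\begin{lemma}\label{pack}
Let $0<\eps\leq1$, and for $1\leq i\leq N$ let $w_i\in[0,1]^{d-1}$ and $u_i\in\R^{d-1}$ with $|u_i|\leq1$. Assume that any two distinct indices can be named $i,j$ in such a way that
\begin{equation}\label{sep}
u_i\cdot(w_j-w_i)\leq|w_j-w_i|^2-\eps\,.
\end{equation}
Then $N\leq C(d)\,\eps^{-d/2}$.
\end{lemma}
\begin{proof}
The points $w_i$ with $|u_i|\leq\sqrt\eps$ are $\sqrt\eps/2$-separated, so there are at most $C\eps^{-(d-1)/2}$ of them. Next, fix $\alpha=2^k\sqrt\eps<1$, with $k\geq0$ an integer, and consider the indices with $\alpha<|u_i|\leq2\alpha$. Set $b_i=\alpha u_i/(2|u_i|)$ and $\varrho^2=\alpha^2/4+\eps/2$. Multiplying~\eqref{sep} by $\alpha/|u_i|\in[1/2,1)$ gives $|w_j-w_i-b_i|\geq\varrho$. Therefore the open lenses
\[
B(w_i,\varrho/2)\cap B(w_i+b_i,\varrho/2)\subset[-1,2]^{d-1}
\]
are pairwise disjoint. Each has thickness $\varrho-\alpha/2\geq\eps/(3\alpha)$ and equatorial radius $\sqrt{\eps/8}$, hence volume at least $\eps^{d/2}/(C\alpha)$. So there are at most $C\alpha\eps^{-d/2}$ such indices, and we sum over $k$.
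\end{proof}

\begin{lemma}\label{frame}
Let $n_0,n_0'\in\R^{d+1}$ be unit vectors with nonpositive last coordinate, $D=n_0-n_0'$, $S=n_0+n_0'$, and $0<r\leq|D|$. There is a linear map $A:\R\times\R^{d-1}\to\R^{d+1}$ with
\[
A(1,0)=D\,,\qquad|A(0,w)|\leq2r|w|\,,\qquad|S\cdot A(0,w)|\leq2r^2|w|\,,\qquad|\det(pA)|\geq r^{d+1}/4\,.
\]
\end{lemma}
\begin{proof}
Note that $r\leq2$ and $|S|\leq2$. We choose the last $d-1$ columns of $A$ in $\R^d\times\{0\}$. If $|pD|\geq r/2$, take an orthonormal basis $u_2,\dots,u_d$ of $(pD)^\perp\subset\R^d$ with $u_3,\dots,u_d\perp pS$, and use the columns $r^2u_2,ru_3,\dots,ru_d$. If $|pD|<r/2$, then $D_{d+1}^2\geq3r^2/4$. Since $|S_{d+1}|\geq|D_{d+1}|$ and $S\cdot D=0$, we get $|pS\cdot pD|\geq3r^2/4$. In this case use $r$ times an orthonormal basis of $(pS)^\perp$, so that $|\det(pA)|=r^{d-1}|pS\cdot pD|/|pS|\geq3r^{d+1}/8$.
\end{proof}

\section{Uniform stability is equivalent to the strict convexity of $\BigC$}\label{secA}

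\begin{proof}[Proof of Theorem~\ref{A}, part~(i)]
Let $\gamma=\mu\otimes\gamma_x$ and $\gamma'=\mu'\otimes\gamma'_x$ be any optimal plans, and consider the measure $\pi=\lambda\otimes(\gamma_x\otimes\gamma_x')$ on triples $(x,y,y')$. Its projections on $(x,y)$ and $(x,y')$ are bounded by $\gamma$ and $\gamma'$. We claim that
\begin{equation}\label{rough}
\pi\big(\{|y-y'|\geq r\}\big)\leq C(h,K,R,r)\,(\rho+m\rho^{1-d})\qquad\hbox{for all }0<\rho\leq1\,.
\end{equation}
For $m=0$, this shows that $\gamma_x$ and $\gamma_x'$ are the same Dirac mass for $\mu$-a.e. $x$, so the optimal plan is unique and induced by a map. For $0<m\leq1$ the estimate follows by taking $\rho=m^{1/d}$, and for $m>1$ it is trivial.

Fix $v_0,v_0'\in\BigC$ with $|v_0-v_0'|\geq r$, and let $\xi_0=(v_0-v_0')/2$. The midpoint of $v_0$ and $v_0'$ is interior to $\BigC$, so $h$ is continuous there. Since $h$ is strictly convex and l.s.c., there is $\kappa>0$ such that
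\begin{equation}\label{cone}
h(v-\theta\xi)+h(v'+\theta\xi)<h(v)+h(v')
\end{equation}
holds with $\theta=1$ whenever $v,v'\in\BigC$ and $|v-v_0|,|v'-v_0'|,|\xi-\xi_0|<\kappa$. By convexity it then holds for all $0<\theta\leq1$. By compactness, it is enough to prove~\eqref{rough} for the triples with $|y-x-v_0|<\kappa$ and $|y'-x-v_0'|<\kappa$.

Cover $\overline B_R$ by $C\rho^{1-d}$ rectangular boxes having one edge equal to $\xi_0$ and the others of length $\rho$. Let $\pi_0$ be the restriction of $\pi$ to the above triples with $x$ in one given box. Take two such triples $(x,y,y')$ and $(\tilde x,\tilde y,\tilde y')$. If $(\tilde x-x)\cdot\xi_0>C\rho$, then $\tilde x-x=\theta\xi$ as in~\eqref{cone}, which says that $(x,y)$ and $(\tilde x,\tilde y')$ cross. By symmetry, the bound $\lambda\leq K\L$ and Lemma~\ref{cross},
\[
\|\pi_0\|^2\leq C\rho^d\|\pi_0\|+4m\|\pi_0\|\,.
\]
Thus $\|\pi_0\|\leq C\rho^d+4m$, and summing over the boxes gives~\eqref{rough}.
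\end{proof}

\begin{proof}[Proof of Theorem~\ref{A}, part~(ii)]
Let $[v-w,v+w]\subset\partial\BigC$ with $w\neq0$. Let $\ell$ be a linear function with $\ell\leq1$ on $\BigC$ and $\ell(v)=1$, so that $\ell(w)=0$. For a large integer $N$ set
\[
E_j=\Big\{u+\sigma v+(-1)^j\frac w2:\ u\in\ker\ell,\ |u|\leq1,\ \frac jN\leq\sigma<\frac{j+1}N\Big\}\,,
\]
and let $\mu$ be uniform on $E_1\cup\dots\cup E_N$. Its density and support are bounded independently of $N$. Define
\[
\tau(x)=x+v-(-1)^jw\quad\hbox{on }E_j\,,\qquad\tau'(x)=x+(1-1/N)v\,,
\]
and $\nu=\tau_\#\mu$, $\nu'=\tau'_\#\mu$. Since $\tau'(E_{j+1})=\tau(E_j)$, we have $\|\nu-\nu'\|=2/N$.

By Jensen's inequality and strict convexity, a translation by a vector of $\BigC$ is the only optimal plan between a measure and its translate. This applies to $\tau'$. A plan of finite cost from $\mu$ to $\nu$ satisfies $\ell(y-x)\leq1$, with equality on average, hence almost everywhere. So it sends each $E_j$ to $\tau(E_j)$, and $\tau$ is the only optimal plan. Finally, $|\tau-\tau'|\geq|w|-|v|/N$ everywhere, and for even $N$ the costs differ by at least $\frac12\big(h(v+w)+h(v-w)\big)-h(v)>0$.
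\end{proof}

\section{The sharp estimates for round costs}\label{secB}

Let $h$ be round. For $v\in\BigC$, let ${\bf n}(v)$ be the outer unit normal to $\K$ at $(v,h(v))$; its last coordinate is nonpositive. Since the Gauss map is a diffeomorphism,
\begin{equation}\label{gauss}
|v-v'|+|h(v)-h(v')|\leq C|{\bf n}(v)-{\bf n}(v')|\,.
\end{equation}
Moreover, $\K$ has an interior tangent ball of a fixed radius at each boundary point. Dilating $\K$ and the measures by the same factor, we may assume that this radius is $1$. For a unit vector $n$, let
\[
U_n=B(n,1)=\{X\in\R^{d+1}:\ n\cdot X>|X|^2/2\}\,.
\]
If $X=(\xi,\zeta)\in U_{{\bf n}(v)}$, then $(v,h(v))-X$ is interior to $\K$, so $h(v-\xi)<h(v)-\zeta$. Adding two such inequalities, we obtain the criterion
\begin{equation}\label{crit}
pX=\tilde x-x\,,\quad X\in U_{{\bf n}(v)}\,,\quad-X\in U_{{\bf n}(\tilde v)}\quad\Longrightarrow\quad(x,x+v)\hbox{ and }(\tilde x,\tilde x+\tilde v)\hbox{ cross.}
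\end{equation}

\begin{proof}[Proof of Theorem~\ref{B}, parts~(i) and~(ii)]
The set $\BigC=p\K$ is strictly convex, so $\tau$ and $\tau'$ exist by Theorem~\ref{A}, and we may assume $m>0$. Choose a Borel set $\Omega\subset\overline B_R$ of full $\lambda$-measure over which the graphs of $\tau$ and $\tau'$ have finite cost, and neither graph contains two crossing pairs. On $\Omega$ put $n(x)={\bf n}(\tau(x)-x)$ and $n'(x)={\bf n}(\tau'(x)-x)$. We will show that, for $0<r\leq2$ and $0<\eps\leq1$, the set $\Omega_r=\{x\in\Omega:r\leq|n(x)-n'(x)|<2r\}$ satisfies
\begin{equation}\label{goal}
\lambda(\Omega_r)\leq C\Big(\eps+\frac m{r^{d+1}\eps^{d/2}}\Big)\,.
\end{equation}
Write $x\sim\tilde x$ if $(x,\tau(x))$ crosses $(\tilde x,\tau'(\tilde x))$, or if the same holds with $x$ and $\tilde x$ exchanged. By Lemma~\ref{cross}, for every Borel set $F\subset\Omega$,
\begin{equation}\label{sparse}
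\lambda\otimes\lambda\big(\{(x,\tilde x)\in F\times F:\ x\sim\tilde x\}\big)\leq4m\lambda(F)\,.
\end{equation}

\step{I}{Decomposition of $\Omega_r$ into cells.}
Partition $\R^{d+1}$ by a grid of cubes of diameter $r/10$. Divide $\Omega_r$ into \emph{classes}, according to the two cubes containing $n(x)$ and $n'(x)$. In each class choose one point, call $n_0,n_0'$ its normals, and let $D,S,A$ be as in Lemma~\ref{frame}. For any $x$ in the class, $n=n(x)$ and $n'=n'(x)$ satisfy
\begin{equation}\label{sizes}
\tfrac25r^2\leq n\cdot D\leq3r^2\,,\qquad\tfrac25r^2\leq-n'\cdot D\leq3r^2\,,\qquad|n\cdot A(0,w)|,\ |n'\cdot A(0,w)|\leq4r^2|w|\,.
\end{equation}
Indeed, $n_0\cdot D=-n_0'\cdot D=|D|^2/2$, and both $n$ and $n'$ are within $11r/10$ of $S/2$.

Let $\kappa=1/(220\sqrt d)$. For each class, tile $\R^d$ by translates of $pA([0,\kappa)^d)$. A \emph{cell} $F$ is a nonempty intersection of a class with one of its tiles, and this tile is denoted by $Q_F$. The cells partition $\Omega_r$, and we claim that
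\begin{equation}\label{tiles}
|Q_F|\geq r^{d+1}/C\,,\qquad\sum\nolimits_F|Q_F|\leq C\,.
\end{equation}
The first bound comes from Lemma~\ref{frame}. For the second, consider the shifted tiles $Q_F^*=Q_F+pn_0/2$. They lie in a fixed ball, so it suffices to show that they have bounded overlap. Those of a single class are disjoint.

Suppose that $z\in Q_F^*\cap Q_{\tilde F}^*$. Pick $x\in F$, $\tilde x\in\tilde F$, and set $n=n(x)$, $\tilde n=n(\tilde x)$, $\delta=|n-\tilde n|$. Then $z=x+p(n/2+Y)$, where $Y=A(\sigma,w)+(n_0-n)/2$ and $|(\sigma,w)|\leq1$. By~\eqref{sizes} and the identity $n\cdot(n-n_0)=|n-n_0|^2/2$, we have $|Y|\leq Cr$ and $|n\cdot Y|\leq Cr^2$. In the same way $z=\tilde x+p(\tilde n/2+\tilde Y)$. The vector $X=(n-\tilde n)/2+Y-\tilde Y$ thus satisfies $pX=\tilde x-x$ and
\[
\min\{n\cdot X,-\tilde n\cdot X\}\geq\frac{\delta^2}4-Cr\delta-Cr^2\,,\qquad\frac{|X|^2}2\leq\frac{\delta^2}8+Cr\delta+Cr^2\,.
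\]
Since $(x,\tau(x))$ and $(\tilde x,\tau(\tilde x))$ do not cross, \eqref{crit} forces $\delta\leq Cr$. Then also $|n'(x)-n'(\tilde x)|\leq Cr$. So only a bounded number of classes have a shifted tile containing $z$, and~\eqref{tiles} follows.

\step{II}{Crossings inside a cell.}
Fix a cell $F$, and use $pA$ to identify $Q_F$ with $[0,\kappa)^d$, with coordinates $(\sigma,w)\in\R\times\R^{d-1}$. Let $x\in F$. By~\eqref{sizes}, there are $q=q(x)$ and $q'=q'(x)$ in $\R^{d-1}$, of norm at most $10$, such that for all $(\sigma,w)$
\[
n(x)\cdot A(\sigma,w)=(n(x)\cdot D)(\sigma-q\cdot w)\,,\qquad n'(x)\cdot A(\sigma,w)=(n'(x)\cdot D)(\sigma-q'\cdot w)\,.
\]
Let $(\sigma,w)\in[-\kappa,\kappa]^d$ and $s=\sigma-q\cdot w$, so that $|s|\leq1/20$. Put $C_0=2500$. If $s>C_0|w|^2$, then
\[
\tfrac12|A(\sigma,w)|^2\leq2r^2(s+11|w|)^2\leq4r^2(s^2+121|w|^2)<\tfrac25r^2s\leq n(x)\cdot A(\sigma,w)\,,
\]
that is, $A(\sigma,w)\in U_{n(x)}$. Likewise, $\sigma-q'\cdot w<-C_0|w|^2$ implies $A(\sigma,w)\in U_{n'(x)}$.

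For points $x=(\sigma,w)$ and $\tilde x=(\tilde\sigma,\tilde w)$ of $F$, we therefore define
\[
g_x(\tilde w)=\sigma+q(x)\cdot(\tilde w-w)+C_0|\tilde w-w|^2\,,\qquad g'_x(\tilde w)=\sigma+q'(x)\cdot(\tilde w-w)-C_0|\tilde w-w|^2\,,
\]
and say that $x$ \emph{sees} $\tilde x$ if $\tilde\sigma>g_x(\tilde w)$ or $\tilde\sigma<g'_x(\tilde w)$. If $x$ and $\tilde x$ see each other, then by~\eqref{crit} one of the two pairs starting at $x$ crosses one of the two starting at $\tilde x$. These pairs cannot belong to the same graph. Hence
\begin{equation}\label{see}
x\hbox{ and }\tilde x\hbox{ see each other}\quad\Longrightarrow\quad x\sim\tilde x\,.
\end{equation}

\step{III}{There are few unrelated doublets.}
A \emph{doublet} consists of two points $x^\pm=(\sigma^\pm,w)$ of $F$ with the same $w$ and with $\sigma^+\geq\sigma^-+\eps$. Two doublets are \emph{related} if $x\sim\tilde x$ for some point $x$ of the first and some point $\tilde x$ of the second. We claim that a sequence of pairwise unrelated doublets $x_i^\pm=(\sigma_i^\pm,w_i)$ has length at most $C\eps^{-d/2}$.

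Write $g_i=g_{x_i^-}$ and $g_i'=g'_{x_i^+}$. Suppose that, for some $i\neq j$,
\begin{equation}\label{both}
g_i'(w_j)>g_i(w_j)\qquad\hbox{and}\qquad g_j'(w_i)>g_j(w_i)\,.
\end{equation}
Then each point of either doublet is seen by some point of the other. By~\eqref{see}, none of the four points can see both points of the other doublet. Applied to $x_i^-$, this gives $\sigma_j^-\leq g_i(w_j)<g_i'(w_j)$, so $x_i^+$ sees $x_j^-$. Applied to $x_j^+$, it gives $\sigma_i^+\geq g_j'(w_i)>g_j(w_i)$, so $x_j^-$ sees $x_i^+$. Thus $x_i^+\sim x_j^-$, a contradiction.

So~\eqref{both} never holds. On the other hand,
\[
g_i'(w_j)-g_i(w_j)\geq\eps+\big(q'(x_i^+)-q(x_i^-)\big)\cdot(w_j-w_i)-2C_0|w_j-w_i|^2\,.
\]
After dividing by $2C_0$, Lemma~\ref{pack} gives the claim.

\step{IV}{The mass of a cell, and conclusion.}
Let $F_0$ be the set of $x\in F$ with $\lambda(\{\tilde x\in F:\tilde x\sim x\})\leq8m$. By~\eqref{sparse}, $\lambda(F_0)\geq\lambda(F)/2$. Take a sequence of pairwise unrelated doublets in $F_0$ of maximal length $N\geq0$. Remove from $F_0$ every $\tilde x$ such that $\tilde x\sim x$ for some point $x$ of these doublets. The removed mass is at most $16mN$. By maximality, the remainder contains no doublet, so it meets each line $w={\rm const}$ in a set of diameter at most $\eps$ in the coordinate $\sigma$. Its volume is then at most $\eps|Q_F|/\kappa$. By Step~III and~\eqref{tiles},
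\[
\lambda(F)\leq C\big(\eps|Q_F|+m\eps^{-d/2}\big)\leq C|Q_F|\Big(\eps+\frac m{r^{d+1}\eps^{d/2}}\Big)\,,
\]
and summing over the cells proves~\eqref{goal}.

If $m\leq r^{d+1}$, the choice $\eps=(m/r^{d+1})^{2/(d+2)}$ gives $\lambda(\Omega_r)\leq C(m/r^{d+1})^{2/(d+2)}$; otherwise this bound is trivial. Summing it over $r,2r,4r,\dots$, we find
\[
\lambda\big(\{|n-n'|\geq r\}\big)\leq\min\Big\{1,\,C\big(m^{\frac1{d+1}}/r\big)^{\frac{2(d+1)}{d+2}}\Big\}\,.
\]
Since $1<\frac{2(d+1)}{d+2}<2$ and $|n-n'|\leq2$, integration in $r$ yields $\|n-n'\|_{L^1(\lambda)}\leq Cm^{1/(d+1)}$ and $\|n-n'\|_{L^2(\lambda)}\leq Cm^{1/(d+2)}$. Part~(i) now follows from~\eqref{gauss}. So does part~(ii), because the two costs differ by at most $C\|n-n'\|_{L^1(\lambda)}+\|h\|\,\|\mu-\mu'\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{B}, part~(iii)]
There is $t_1=t_1(h,R)$ such that $(y-x)/t\in\frac12\BigC$ for all $x\in\operatorname{spt}\mu$, $y\in\operatorname{spt}\nu$ and $t\geq t_1$. Hence $\C$ is Lipschitz on $[t_1,+\infty)$. For $1\leq t\leq t_1$ we can rescale the time to $1$, replacing $K$ by $Kt_1^d$. As $\C$ is non-increasing and bounded, it suffices to show that $\C(1)\leq\C(1+\delta)+C\delta^{1/(d+1)}$ for small $\delta$. For $M\geq1+2\|h\|$, let $\C^M$ be the minimal cost between $\mu$ and $\nu$ for the truncated cost $\min\{c,M\}$.

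\step{I}{One has $\C(1)\leq\C^M+CM^{-1/d}$.}
Take an optimal plan for the truncated cost, and let $\beta$ be the mass it gives to $\{c=+\infty\}$. Then $M\beta\leq\C^M\leq\|h\|$, so $\beta\leq1/2$. Its normalized restriction $\hat\gamma$ to $\{c<+\infty\}$ is optimal between its own marginals for the truncated cost, hence also for $c$. These marginals form an admissible pair with $2K$ in place of $K$, at distance $m\leq4\beta$ from $(\mu,\nu)$. Since $(1-\beta)\int c\,d\hat\gamma=\C^M-M\beta$, part~(ii) gives
\[
\C(1)\leq\int c\,d\hat\gamma+C\beta^{\frac1{d+1}}\leq\C^M-M\beta+C\beta^{\frac1{d+1}}\leq\C^M+CM^{-1/d}\,.
\]

\step{II}{One has $\C^M\leq\C(1+\delta)+CM\delta$.}
Let $\phi,\psi$ be bounded and continuous, with $\psi(y)-\phi(x)\leq\min\{c(x,y),M\}$. Subtracting a constant from both, and then replacing $\psi$ by its positive part, we may assume $\inf\phi=0$ and $0\leq\psi\leq M$; this does not decrease the dual value. The continuous functions
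\[
\phi_t(x)=\max_{v\in\BigC}\big(\psi(x+tv)-h(v)\big)
\]
satisfy $0\leq\phi_1\leq\phi_{1+\delta}\leq M$ and $\phi_1\leq\phi$. Therefore
\[
\int\psi\,d\nu-\int\phi\,d\mu\leq\C(1+\delta)+K\int_{B_R}(\phi_{1+\delta}-\phi_1)\,dx\,.
\]
The last integral is the volume of $(H_{1+\delta}\setminus H_1)\cap W$, where $H_t$ is the hypograph of $\phi_t$ and $W=\overline B_R\times[0,M]$. The set $H_1$ is the sum of the hypograph of $\psi$ and $-\K$, so it is a union of closed unit balls. Moreover $H_{1+\delta}\subset H_1+\overline B_{C\delta}$. Let $Z$ be the compact set of those centers of unit balls contained in $H_1$ which lie within distance $2$ of $W$. The volume in question is at most
\[
|Z+\overline B_{1+C\delta}|-|Z+\overline B_1|\leq\big((1+C\delta)^{d+1}-1\big)|Z+\overline B_1|\leq CM\delta\,.
\]
The first inequality is Kneser's~\cite{Kn}: for finite $Z$ it follows by dilating each Voronoi cell about its center, and the general case follows by approximation. Taking the supremum over $\phi,\psi$ completes the step.

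We conclude by choosing $M=\delta^{-d/(d+1)}$.
\end{proof}

\section{A long chain: optimality of the exponents}\label{secS}

We build a chain which winds through a cube. Each link has a mass comparable to $m$, and displacing one such mass makes it convenient to shift the whole chain.

\begin{proof}[Proof of Theorem~\ref{S}]
Let $\mu$ be uniform on $Q=[0,a]^d$, and let $0<\rho\leq r\leq r_0$ with $r_0$ small. Here $r_0$ and the constants, including those implicit in $\approx$, depend only on $d$ and $a$. We call the last coordinate of $\R^d$ the height.

\step{I}{Construction of the chain.}
Let $\Lambda=r\Z\times(\rho\Z)^{d-2}$, $\Gamma=\Lambda\cap[a/4,3a/4]^{d-1}$ and $L=\#\Gamma\approx r^{-1}\rho^{2-d}$. Enumerate $\Gamma$ by a path between lattice neighbors which runs through the rows parallel to ${\rm e}_1$ one at a time, in alternating directions. Follow this path in the layer $\Gamma\times\{l\rho^2\}$, forward for even $l$ and backward for odd $l$, moving up at the end of each layer. This enumerates $\Gamma\times\rho^2\Z$ as $(x_i)_{i\in\Z}$. Let $s_i\in\R^{d-1}$ be the horizontal part of $x_{i+1}-x_i$, and set
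\[
b_i=\Big(\frac12+\frac{\rho^2}{4|s_i|^2}\Big)s_i\,,\qquad H_i=\sqrt{1-|b_i|^2-\frac{\rho^2}{100}}\,,\qquad y_i=x_i+(b_i,H_i)\,,
\]
with $b_i=0$ if $s_i=0$. Then $3/4\leq H_i\leq1$ and $y_{i+2L}=y_i+2\rho^2{\rm e}_d$. Define $f_i(x)=1-|x-y_i|^2$, so that $c(x,y_i)=1-\sqrt{f_i(x)}$ when $f_i(x)\geq0$. Define also the boxes
\[
X_i=x_i+\kappa\Big(\Big[-\frac{\rho^2}r,\frac{\rho^2}r\Big]\times[-\rho,\rho]^{d-2}\times[-\rho^2,\rho^2]\Big)\,.
\]
We claim that, if $\kappa=\kappa(d)$ is small,
\begin{equation}\label{links}
0<f_i\leq\rho^2/16\ \hbox{ on }X_i\,,\qquad f_i\geq\rho^2/4\ \hbox{ on }X_{i+1}\,,\qquad f_i<0\ \hbox{ on }X_j\hbox{ for }j<i\,.
\end{equation}

Write $x_j-x_i=(\xi,\zeta)$, let $k\in\Z^{d-1}$ be the coordinates of $\xi$ in the lattice $\Lambda$, and put $\Theta=\rho^2(1+|k|^2)+|\zeta|$. On $X_j$ we have $|f_i-f_i(x_j)|\leq(4\kappa+d\kappa^2)\Theta$, while
\[
f_i(x_j)=\frac{\rho^2}{100}+P(\xi)+2H_i\zeta-\zeta^2\,,\qquad\hbox{where }P(\xi)=2b_i\cdot\xi-|\xi|^2\,.
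\]
If $s_i\neq0$ then $P(s_i)=\rho^2/2$, and if $s_i=0$ then $x_{i+1}=x_i+\rho^2{\rm e}_d$. This gives the first two claims in~\eqref{links}.

For the third, note that $P(\xi)\leq-\rho^2|k|^2/4$ for all $\xi\in\Lambda\setminus\{s_i\}$. This is clear if $s_i=0$. Otherwise write $\xi=ls_i+\xi^\perp$ with $l\in\Z$, so that $P(\xi)=P(ls_i)-|\xi^\perp|^2$; then either $l\neq1$ and $P(ls_i)\leq-l^2|s_i|^2/4$, or $l=1$ and $\xi^\perp\neq0$, and the bound follows. Now, if $j<i$, either $\zeta=0$ and $\xi\notin\{0,s_i\}$, or $\zeta\leq-\rho^2$. In both cases $f_i(x_j)\leq\rho^2/100-\Theta/8$, and~\eqref{links} is proved.

\step{II}{The two targets and their costs.}
The points $y_i$ are distinct by~\eqref{links}. For $x\in Q$, the set $\{j:f_j(x)\geq0\}$ is finite and nonempty. Let $i(x)$ be its maximum, and put $\tau(x)=y_{i(x)}$ and $\nu=\tau_\#\mu$. A plan of finite cost from $\mu$ to $\nu$ can send $x$ only to points $y_j$ with $j\leq i(x)$, and under it $j$ and $i(x)$ have the same mean. So $\tau$ gives the only plan of finite cost. By~\eqref{links}, it sends $X_i\cap Q$ to $y_i$.

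If $j\leq i(x)$ and $l=1+\lfloor(i(x)-j)/2L\rfloor$, then $|x-y_{j+2Ll}|>1$. Consequently
\begin{equation}\label{depth}
|x-y_j|>1-2l\rho^2\,,\qquad f_j(x)\leq4l\rho^2\,.
\end{equation}

Let $i_0,\dots,i_1$ be the indices for which $x_i$ has height in $[a/4,3a/4]$. The corresponding boxes lie in $Q$ and have the same mass $m_0=(2\kappa/a)^d\rho^{d+2}/r$. With $N=i_1-i_0\approx r^{-1}\rho^{-d}$, we have
\begin{equation}\label{total}
Nm_0\approx\frac{\rho^2}{r^2}\approx\Big(\frac{m_0}{r^{d+1}}\Big)^{\frac2{d+2}}\,.
\end{equation}
Let $\nu'=\nu+m_0(\delta_{y_{i_0}}-\delta_{y_{i_1}})$, so that $m=2m_0$. As $\rho$ varies in $(0,r]$, $m$ takes every value in $(0,c_0r^{d+1}]$. Modify $\tau$ by sending $X_i$ to $y_{i-1}$ for $i_0<i\leq i_1$. This \emph{shifted map} transports $\mu$ to $\nu'$, and by~\eqref{links}
\begin{equation}\label{gain}
\C(\mu,\nu';1)\leq\C(\mu,\nu;1)-Nm_0\rho/4\,.
\end{equation}
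For $r=\rho$ the gain is $\approx\rho\approx m^{1/(d+1)}$, which proves the last claim of part~(i).

\step{III}{The optimal map for $\nu'$.}
Write it as $\tau'(x)=y_{j(x)}$, where $j(x)\leq i(x)$. For every $l\in\Z$,
\begin{equation}\label{cuts}
\mu\big(\{j<l\leq i\}\big)=\mu(\{i\geq l\})-\mu(\{j\geq l\})=\begin{cases}m_0&\hbox{if }i_0<l\leq i_1\,,\\0&\hbox{otherwise.}\end{cases}
\end{equation}
In particular $\int(i-j)\,d\mu=Nm_0$. By~\eqref{gain} and~\eqref{depth},
\[
\frac{Nm_0\rho}4\leq\int_{\{j<i\}}\sqrt{f_{j(x)}(x)}\,d\mu\leq2\rho\Big(\mu(\{j<i\})+\frac{Nm_0}{2L}\Big)\,.
\]
Since $L\geq20$ for small $r_0$, we obtain $\mu(\{j<i\})\geq Nm_0/10$.

Call $l$ a \emph{turn} if $x_l$ is the last point of its row. There are at most $CrN$ turns in $[i_0,i_1]$. By~\eqref{cuts}, the points $x$ with $j(x)<i(x)$ for which $[j(x),i(x)]$ contains a turn have mass at most $CrNm_0$. For all other points of $\{j<i\}$ we have $y_i-y_j=\pm(i-j)r{\rm e}_1$. Hence $\mu(\{|\tau-\tau'|\geq r\})\geq Nm_0/20$ if $r_0$ is small. By~\eqref{total}, part~(i) is proved.

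\step{IV}{A slightly longer time shifts the chain.}
Take $r=\rho$ and $\delta=am_0\approx\rho^{d+1}$. For $x\in Q$, \eqref{depth} gives $1-2\rho^2<|\tau(x)-x|\leq1$. The horizontal part of $\tau(x)-x$ has squared length at most $(d-1)a^2$, and raising $\tau(x)$ by $2\rho^2$ increases its distance from $x$. Since $da^2\leq a/5$, it follows that
\begin{equation}\label{height}
1-a/5\leq(\tau(x)-x)\cdot{\rm e}_d\leq1\,.
\end{equation}
Therefore $|\tau(x)-\tilde x|\leq1$ for every $\tilde x\in[0,a]^{d-1}\times\R$ which is higher than $x$ by an amount in $[a/5,2a]$.

Let $\tilde\mu$ be the translate of $\mu$ by $\delta{\rm e}_d$. Compared with $\mu$, it lacks a slab of mass $m_0$ at the bottom, and has one more at the top. Transport $\tilde\mu$ by the shifted map, with two exceptions: send the top slab to $y_{i_1}$, and distribute $X_{i_0}$ among the targets which $\tau$ assigns to the bottom slab. The second marginal is $\nu$, and the exceptional trips have length at most $1$ by the above remark. The cost is at most $\C(\mu,\nu;1)-Nm_0\rho/4+2m_0$.

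Translating the source back to $\mu$, a trip of length $u\leq1$ becomes one of length at most $u+\delta$. Since
\[
1-\Big(\frac{u+\delta}{1+\delta}\Big)^2\geq\frac{1-u^2}{(1+\delta)^2}\,,
\]
its cost at time $1+\delta$ exceeds the previous one by at most $\delta$. Thus, for all small $\rho$,
\begin{equation}\label{drop}
\C(\mu,\nu;1)-\C(\mu,\nu;1+\delta)\geq\delta^{\frac1{d+1}}/C\,.
\end{equation}

\step{V}{A single pair of measures.}
For $k\geq0$, let $a_k=4^{-k}/(5d)$. Perform the construction of Step~IV in the cube $Q_k=[0,a_k]^{d-1}\times[a_k,2a_k]$, with parameters $\rho_k\to0$, obtaining $\mu_k,\nu_k,\delta_k$. Let $\mu=\sum w_k\mu_k$ be the uniform probability measure on $\bigcup Q_k$, and $\nu=\sum w_k\nu_k$.

By~\eqref{height}, the atoms of $\nu_k$ are at distance greater than $1$ from $Q_l$ for $l>k$. By induction on $k$, a plan of finite cost at time $1$ must send $w_k\mu_k$ to $w_k\nu_k$, so it is unique. Its trips from $Q_k$ are longer than $1-2\rho_k^2$, hence $T=1$. By~\eqref{drop},
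\[
\C(1)-\C(1+\delta_k)\geq w_k\,\delta_k^{\frac1{d+1}}/C(d,a_k)\,.
\]
The right-hand side exceeds $\omega(\delta_k)$ if $\rho_k$ is small enough, which proves part~(ii).
\end{proof}

\end{document}
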